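\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\one}{\mathbf 1}
\newcommand{\cL}{\mathcal L}
\newcommand{\cH}{\mathcal H}
\newcommand{\cV}{\mathcal V}

\begin{document}
\title{A Sharp Window in Which Gaussian Smoothing Removes\\ All Spurious Local Minima of a Two-Layer ReLU Network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Homotopy methods rest on the belief that Gaussian smoothing erases spurious local minima without erasing the solution. We prove this for a standard hard case: fitting $k$ orthonormal ReLU neurons with $n$ ReLU neurons and an output bias under the square loss, where $0\le k-n=o(\sqrt k)$. The unsmoothed loss has exponentially many spurious local minima. We smooth the weights of both layers and identify an explicit window of noise levels in which every second-order stationary point is a global minimizer, and every minimizer assigns the student neurons to distinct teacher neurons. Both ends of the window are sharp. Its width, measured in the variance of the output-weight noise, is $(\sqrt{54/125}/\pi+o(1))k^{-5/2}$. With slightly more noise there is a spurious minimum in which all neurons coincide. With slightly less there is one in which a single neuron stays unassigned.
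\end{abstract}

\section{Introduction}
We study the landscape of the stochastic optimization problem
\begin{equation}\label{problem}
\min_{w_1,\dots,w_n\in\mathbb R^d}\ \mathbb E_{x\sim\mathcal N(0,I_d)}\Big[\frac12\Big(\sum_{j=1}^n[w_j\cdot x]_+-\sum_{a=1}^k[v_a\cdot x]_+\Big)^2\Big],
\end{equation}
where the teacher vectors $v_1,\dots,v_k$ are orthonormal. Safran and Shamir \cite{SS} proved that (\ref{problem}) has spurious local minima for $6\le n=k\le20$. At $k=20$, gradient descent ended in one in $94\%$ of their runs.

Gaussian homotopy \cite{MF,HLS,IWIT} is meant for such problems. It averages the objective over Gaussian perturbations of the parameters, in the hope that poor local minima disappear. Xu \cite{Xu} combined it with a progressive power transformation and tested it on (\ref{problem}). The method lowered the loss for $n=k-1$. For $n=k$ it found the global minimum in at most $7\%$ of the runs, and Xu suggested that symmetry breaking is a fundamental obstacle.

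This leaves a basic question. Is there any noise level at which the smoothed loss has no spurious local minimum and still determines the teacher neurons? Weak noise should leave the spurious minima in place, while strong noise pulls all student neurons to one point. It is not clear that any room remains in between. We show that it does, and we compute how much.\\

\noindent\textbf{Contribution.} First, we prove that the smoothed loss has no spurious local minimum in an explicit window of noise levels. The statement covers the whole parameter space, every neuron receives noise of the same size, and the student may be exactly parameterized or under-parameterized. Second, we prove that both ends of the window are sharp. Third, the proof identifies the mechanism. The window opens where the symmetric state loses stability. Inside it, the neurons that have already found a teacher push the remaining ones away from the wrong sign with a force of order $1/k$.\\

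\noindent\textbf{Related Work.} General guarantees for homotopy either assume a favorable smoothed landscape \cite{HLS,KLY}, or give stationarity only \cite{IWIT}, or rely on a sufficiently large power transformation \cite{Xu}. The closest result we know is that of Zhou et al.\ \cite{Zhou}, who show that annealed noise avoids the spurious minimum of a convolutional network with one filter.

Families of spurious minima of (\ref{problem}) are described in \cite{AF}, and \cite{HLM} classifies them by the number of anti-aligned neurons. Absence of spurious minima is known for two neurons \cite{LLWW}, for teachers of rank at most two when a skip connection is added \cite{ZBGL}, and for a specially designed objective that replaces the square loss \cite{GLM}.

Three ideas in the proof have earlier sources. The expansion around a symmetric state comes from statistical physics \cite{RGF,SaSo}. Spurious minima were constructed inside symmetric subspaces in \cite{AF}. Rank-two test directions are used in \cite{Jin} for the $\ell_4$ norm on the orthogonal group. In our problem the decisive term is cubic, and orthogonality is not imposed.

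\section{The Smoothed Objective}
\subsection{Motivations}
Since $[z]_+=(|z|+z)/2$, the network sees the signs of its neurons only through $\sum_jw_j$. A neuron with the wrong sign can therefore be compensated by a small shift of all the others. This is the source of the spurious minima that smoothing has to remove.

We perturb both layers. For an input $x$, let $w_j\sim\mathcal N(\mu_j,\sigma^2\|x\|^{-2}I_d)$ and $o_j\sim\mathcal N(1,\tau^2)$ be independent. Smoothing raises the mean output of a ReLU, so we also fit an output bias. For the matrix $M\in\mathbb R^{n\times d}$ with rows $\mu_j$, define
\begin{equation}\label{surrogate}
L_{\sigma,\tau}(M):=\min_{o_0\in\mathbb R}\ \mathbb E\Big[\frac12\Big(o_0+\sum_{j=1}^no_j[w_j\cdot x]_+-\sum_{a=1}^k[v_a\cdot x]_+\Big)^2\Big].
\end{equation}

\begin{assumption}\label{ass}
The $v_a$ are orthonormal, and $n=n(k)$ satisfies $0\le k-n=o(\sqrt k)$.
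\end{assumption}
We take $v_a=e_a$ without loss of generality. Asymptotic notation refers to $k\to\infty$ and is uniform in $d\ge k$ and in all indices. For matrices, $\|\cdot\|$ is the operator norm and $O_F$ bounds the Frobenius norm. Scalar functions act entrywise.

\subsection{Derivatives of (\ref{surrogate})}
Put $\chi(c)=1-\sqrt{1-c^2}$, $\varphi(c)=c\arcsin c-\chi(c)=c^2/2+c^4/24+\cdots$, and
\[
R_j=\sqrt{\sigma^2+\|\mu_j\|^2},\quad u_j=\mu_j/R_j,\quad c_{ij}=u_i\cdot u_j,\quad \Omega_{ij}=\arcsin c_{ij},\quad \Delta=\sum_j\mu_j-\sum_{a\le k}e_a .
\]
The variables $(w_j-\mu_j)\cdot x$ are i.i.d.\ $\mathcal N(0,\sigma^2)$ and independent of $x$. The positive parts of two standard Gaussians with correlation $c$ have covariance $c/4+\varphi(c)/(2\pi)$ \cite{CS}. Hence $2\pi L_{\sigma,\tau}$ equals, up to an additive constant,
\[
\cL=\frac\pi4\|\Delta\|^2+\cL_0,\qquad
\cL_0=\frac A2\|M\|_F^2+\frac12\sum_{i\ne j}R_iR_j\varphi(c_{ij})-\sum_{j}\sum_{a\le k}R_j\varphi(u_{ja}),
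\]
where $A=\frac\pi2-1+\pi\tau^2$. Let $A_j=A-R_j^{-1}\sum_{i\ne j}R_i\chi(c_{ij})+R_j^{-1}\sum_{a\le k}\chi(u_{ja})$. The gradient in $\mu_j$ is
\begin{equation}\label{grad}
\nabla_j\cL=\frac\pi2\Delta+A_j\mu_j+\sum_{i\ne j}\Omega_{ij}\mu_i-\sum_{a\le k}\arcsin(u_{ja})e_a .
\end{equation}
For a direction $V$ with rows $V_j$, let a dot denote the derivative along $V$, so that $\dot R_j=u_j\cdot V_j$. Then
\begin{equation}\label{hess}
\begin{split}
\nabla^2\cL[V]={}&\frac\pi2\Big\|\sum_jV_j\Big\|^2+\sum_j\big(A_j\|V_j\|^2+(A-A_j)\dot R_j^2\big)-\sum_{j}\sum_{a\le k}\frac{(V_{ja}-u_{ja}\dot R_j)^2}{R_j\sqrt{1-u_{ja}^2}}\\
&+\sum_{i\ne j}\Big(\Omega_{ij}V_i\cdot V_j-\chi(c_{ij})\dot R_i\dot R_j+\frac{R_iR_j\dot c_{ij}^2}{2\sqrt{1-c_{ij}^2}}\Big).
\end{split}
\end{equation}

\subsection{Our Result}
A local minimum is \emph{spurious} if it is not global. A point is \emph{second-order stationary} if the gradient vanishes and the Hessian is positive semidefinite. We first check that the output bias does not by itself remove the anti-aligned minima of \cite{SS,AF,HLM}.

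\begin{proposition}\label{unsmoothed}
Under Assumption \ref{ass}, $L_{0,0}$ has $2^{\Omega(k)}$ spurious local minima.
\end{proposition}

\begin{theorem}\label{main}
Suppose Assumption \ref{ass} holds. Fix $\nu\in\mathbb R$, let $\nu_*=\sqrt{54/125}\approx0.657$, and set $\sigma=1$ and
\begin{equation}\label{window}
\pi\tau^2=2-\frac\pi2+\frac{k^2}{2n^3}-\Big(\frac78+\frac4\pi\Big)\frac1{k^2}-\frac{\nu}{k^{5/2}} .
\end{equation}
The following hold for all sufficiently large $k$.
\begin{enumerate}
\item If $0<\nu<\nu_*$, every second-order stationary point of $L_{1,\tau}$ is a global minimizer. There is exactly one minimizer for each injection $\iota:\{1,\dots,n\}\to\{1,\dots,k\}$. It has the form $\mu_j=r\,v_{\iota(j)}+\mu_0$, with a common vector $\mu_0$ and $r=(\frac35+o(1))/k$.
\item If $\nu<0$, there is a strict spurious local minimum at which all neurons coincide.
\item If $\nu>\nu_*$, there is a strict spurious local minimum at which one neuron is not assigned to a teacher neuron.
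\end{enumerate}
\end{theorem}

\section{Landscape Analysis}
From now on $\sigma=1$ and (\ref{window}) holds. The proof has three parts. Section \ref{s1} shows that, near all of its stationary points, $\cL$ is governed by one quartic polynomial. Section \ref{s2} shows that second-order stationarity forces a matching. Section \ref{s3} proves uniqueness and constructs the spurious minima outside the window. Proposition \ref{unsmoothed} and the lemmas are proved in the Appendix.

\subsection{Reduction to a Quartic Polynomial}\label{s1}
Let $P$ denote the projection onto the zero-sum vectors, in $\mathbb R^n$ or $\mathbb R^k$. An $n\times k$ matrix decomposes uniquely as
\[
M=\frac\gamma n\one\one^\top+\alpha\one^\top+\one\beta^\top+\frac1nZ,\qquad P\alpha=\alpha,\quad P\beta=\beta,\quad PZP=Z .
\]
Write $\bar\mu=\frac1n\sum_j\mu_j$ and $y_j=\mu_j-\bar\mu$.

\begin{lemma}\label{local}
Every stationary point has its rows in the span of the teacher vectors and satisfies
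\begin{equation}\label{apriori}
\|y_j\|\lesssim k^{-1},\quad\sum_i(y_i\cdot y_j)^2\lesssim k^{-4},\quad|\bar\mu\cdot y_j|\lesssim k^{-5/2},\quad|\gamma-1|\lesssim k^{-1},\quad\|\beta\|\lesssim k^{-3/2}.
\end{equation}
The directions orthogonal to that span form a positive definite diagonal block of the Hessian, decoupled from the rest.
\end{lemma}

We may therefore take $d=k$. Let $\psi(z)=z^2/2+z^3/6$, and let $\zeta=3/5$ be the positive root of $z^3=\psi(z)$. The polynomial is
\[
\mathcal E(Z)=\frac14\|ZZ^\top\|_F^2-\frac\rho2\|Z\|_F^2-\sum_{j,a}\Big(\frac{Z_{ja}^3}6+\frac{Z_{ja}^4}{24}\Big).
\]
Its gradient is $ZZ^\top Z-\rho Z-\psi(Z)$, and its Hessian form is
\[
\cH_Z(V)=\|Z^\top V\|_F^2+\|VZ^\top\|_F^2+\operatorname{tr}\big((Z^\top V)^2\big)-\rho\|V\|_F^2-\sum_{j,a}\psi'(Z_{ja})V_{ja}^2 .
\]
Put $\gamma_*=1-2k/(\pi n^2)$. Call $M$ \emph{regular} if $\|Z\|\lesssim1$, $\|\alpha\|_\infty\lesssim k^{-3}$, $\|\beta\|\lesssim k^{-7/2}$ and $|\gamma-\gamma_*|\lesssim k^{-2}$. These conditions are convex.

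\begin{lemma}\label{normal}
Every stationary point is regular. At every regular $M$, the following hold with some $\rho=(\nu+o(1))k^{-1/2}$.

\noindent(a) We have $n^3P\nabla\cL P=P\nabla\mathcal E(Z)P+O_F(k^{-1/2})$. For every $V$, with $V_0=PVP$,
\[
\nabla^2\cL[V]\ge n^{-2}\big(\cH_Z(V_0)-O(1/k)\|V_0\|_F^2\big)+\tfrac14\|V-V_0\|_F^2 .
\]
(b) Suppose the derivatives of $\cL$ in $\gamma,\alpha,\beta$ vanish, and let $D=\operatorname{diag}(\|Z_j\|^2)$. There are scalars $c_1,c_3,c_4=1+O(1/k)$ and $c_2=O(1/k)$ such that
\begin{equation}\label{FO}
n^3P\nabla\cL P=P\Big[c_1ZZ^\top Z+c_2DZ-\rho Z-\frac{c_3}2Z^{\circ2}-\frac{c_4}6Z^{\circ3}\Big]P+O_F(k^{-5/4}),
\end{equation}
where $\circ$ denotes entrywise powers. For $V=PVP$ with $\|V\|_F\lesssim1$,
\begin{equation}\label{SO}
\big|n^2\nabla^2\cL[V]-\cH_Z(V)\big|\lesssim\frac1k\Big(\|Z^\top V\|_F^2+\|VZ^\top\|_F^2+\sum_{j,a}(\|Z_j\|^2+|Z_{ja}|)V_{ja}^2\Big)+k^{-3/2}.
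\end{equation}
\end{lemma}

\subsection{Second-order Stationary Points}\label{s2}
In this subsection $\nu>0$ and $M$ is second-order stationary.

\begin{lemma}\label{dichotomy}
After permuting rows and columns, there is an index set $S$ with the following properties. For $a\in S$ we have $Z_{aa}=\zeta+o(1)$. When these entries are deleted, every row and every column of $Z$ has norm $o(1)$.
\end{lemma}

We call the rows and columns in $S$ \emph{matched}. Let $C$ and $C'$ be the unmatched rows and columns, and put $\theta=|C|/n$ and $\theta'=|C'|/k$. Let $P_S$ project onto the zero-sum vectors supported on $S$. Let $\omega$ and $\omega'$ be the unit vectors along $P\one_C$ and $P\one_{C'}$, with the value $0$ if these vanish. Put $\lambda=\omega^\top Z\omega'$ and $W=(P-P_S)Z(P-P_S)$. The matrix $W$ agrees with $Z$ on $C\times C'$.

\begin{lemma}\label{swap}
(a) $\|Z-\zeta P_S-\lambda\omega\omega'^\top\|=o(1)$, and $\lambda=\zeta\theta^{1/3}+o(1)$ if $S\neq\emptyset$.

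\noindent(b) For $a,b\in S$, exchanging rows $a,b$ and columns $a,b$ changes $Z$ by $O_F(k^{-5/4})$. Consequently $(P-P_S)ZP_S$ and $P_SZ(P-P_S)$ are $O_F(k^{-3/4})$, and
\begin{equation}\label{WWW}
(P-P_S)ZZ^\top Z(P-P_S)=WW^\top W+O_F(k^{-3/2}).
\end{equation}
\end{lemma}

\begin{lemma}\label{nodefect}
If $0<\nu<\nu_*$, every row is matched.
\end{lemma}

\begin{remark}
The constant $\nu_*$ arises as follows. The matched entries contribute about $k\zeta^3$ to the sum of the entries of $\psi(Z)$. The projections in (\ref{FO}) turn this into a force $\zeta^3/k$ on each unmatched entry. An entry $z$ of a lone unmatched row therefore solves $z^2/2+\rho z+\zeta^3/k\approx0$. This equation has no real root when $\nu^2<2\zeta^3=\nu_*^2$. Most of the proof of Lemma \ref{nodefect} is spent on excluding large unmatched blocks, about whose shape nothing is assumed.
\end{remark}

\subsection{Uniqueness and Sharpness}\label{s3}
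\begin{lemma}\label{ends}
(a) If $M$ is regular and $\|Z-\zeta P_S\|=o(1)$ with $S=\{1,\dots,n\}$, then $\nabla^2\cL\succ0$.

\noindent(b) If $\nu<0$, there is a strict spurious local minimum with $\alpha=\beta=0$ and $Z=0$.

\noindent(c) If $\nu>\nu_*$, there is a strict spurious local minimum with $Z=(\zeta+o(1))P_S+\lambda\omega\omega'^\top$, where $S=\{1,\dots,n-1\}$, $\lambda<0$ and $\lambda=o(1)$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{main}]
Parts 2 and 3 are Lemma \ref{ends}(b) and (c). For Part 1, Lemmas \ref{local}--\ref{nodefect} show that every second-order stationary point is regular and is as in Lemma \ref{ends}(a) for some matching $\iota$. Two such points with the same $\iota$ coincide, because $\cL$ is strictly convex on the segment between them.

Since $\tau>0$, the function $\cL$ is coercive and has a global minimizer. Permutations of the teacher neurons preserve $\cL$ and act transitively on the matchings. So each matching carries exactly one second-order stationary point, and that point is a global minimizer. By uniqueness it is invariant under simultaneous permutations of the students and their teachers, which gives the stated form.
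\end{proof}

\begin{corollary}\label{flow}
Let $0<\nu<\nu_*$ and let $k$ be large. From almost every initial point, gradient flow on $L_{1,\tau}$ converges to a global minimizer $M^*$. If $n=k$, the rows of $(M^*M^{*\top})^{-1/2}M^*$ are exactly $v_1,\dots,v_k$ in some order.
\end{corollary}
\begin{proof}
The loss is real analytic and coercive, so every trajectory converges \cite{Loj}. For a diffeomorphism, the points whose orbits converge to a fixed point with an eigenvalue of modulus above one form a null set \cite{Lee}. We apply this to the time-one map and use Theorem \ref{main}. If $n=k$, then $M^*=rP+\gamma\one\one^\top/k$ after a permutation of its rows, and this matrix is positive definite.
\end{proof}

\section{Conclusion}
Gaussian smoothing can remove every spurious local minimum of a wide two-layer ReLU network without over-parameterization, and no power transformation is needed. Symmetry breaking is thus not a fundamental obstacle in this model. The useful window begins at the symmetry-breaking point. It is very narrow, and a coarse annealing schedule would step over it.

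The result has limits. It is asymptotic in $k$ and does not cover the sizes tested in \cite{Xu}. Unlike those experiments, it uses a fitted output bias, a radius normalized by $\|x\|$, and noise on the output weights. It determines both ends of this window but does not classify the rest of the $(\sigma,\tau)$ plane. Smoothing of the first layer alone remains open.

\section{Appendix}
Symbols introduced inside a proof are local to it. We pass to subsequences in $k$ when convenient.

\subsection{Proof to Proposition \ref{unsmoothed}}
Here $\sigma=0$ and $A=\frac\pi2-1$. By (\ref{grad}), $M_0=[I_n,0]$ is stationary for $\cL_0$. Let $\|M-M_0\|_F\le\epsilon$ for a small constant $\epsilon$. Then $R_j=1+O(\epsilon)$, $A_j=\frac\pi2+O(\epsilon)$ and $\sum_{i\ne j}c_{ij}^2=O(\epsilon^2)$. The term with $a=j$ in (\ref{hess}) is $O(\epsilon)\|V_j\|^2$, since its numerator is at most $(1-u_{jj}^2)\|V_j\|^2$. Hence $\frac12\|V\|_F^2\le\nabla^2\cL_0[V]\lesssim\|V\|_F^2$ whenever all $u_{jj}<1$. Integrating and using continuity gives
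\[
\tfrac14\|M-M_0\|_F^2\le\cL_0(M)-\cL_0(M_0)\lesssim\|M-M_0\|_F^2 .
\]
Let $M_F$ be $M_0$ with the rows in a set $F$ negated. Since $\cL_0$ is even in each row, the same bounds hold around $M_F$. We have $\|\Delta(M_F)\|^2=4|F|+k-n$, and subtracting $\Delta(M_F)/n$ from every row makes $\Delta$ vanish. Also $\|\Delta(M_F)\|\le\|\Delta(M)\|+\sqrt n\|M-M_F\|_F$.

So for $|F|\le ck$, with $c$ small, the minimum of $\cL-\cL_0(M_0)$ over the $\epsilon$-ball around $M_F$ is attained in the interior and has order $(|F|+k-n)/n$. The minima with $|F|=\lfloor ck\rfloor$ are higher than the one with $F=\emptyset$. \qed

\subsection{Proof to Lemma \ref{local}}
\textbf{All rows are small.} Let $\Sigma=\sum_jR_ju_ju_j^\top$, $\cV_j=R_ju_j^\top\Sigma u_j\ge\|\mu_j\|^2\|u_j\|^2$, and $\cV=\sum_j\cV_j=\|\Sigma\|_F^2$. Fix $j$ and write $\|u_j\|=\sin\vartheta$, so that $1/R_j=\cos\vartheta$. With $F=\varphi+\chi\cos^2\vartheta$, (\ref{grad}) gives
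\[
\mu_j\cdot\nabla_j\cL_0=A\|\mu_j\|^2+\sum_{i\ne j}R_iR_jF(c_{ij})-R_j\sum_aF(u_{ja}).
\]
The function $F(c)$ is a power series in $c^2$ with nonnegative coefficients, and $F(c)\ge c^2/2$. Thus $\sum_aF(u_{ja})\le F(\sin\vartheta)\le\sin^2\vartheta$, where the last step is $\vartheta\le(2-\cos\vartheta)\sin\vartheta$. As $A\ge1$, we obtain
\begin{equation}\label{virial}
\mu_j\cdot\nabla_j\cL_0\ge\cV_j/2 .
\end{equation}
At a stationary point $\nabla_j\cL_0=-\frac\pi2\Delta$. Summing (\ref{virial}) gives $\Delta\cdot\bar\mu\le0$, so $\|n\bar\mu\|\le\sqrt k$. Let $\Pi$ project onto the teacher span. By (\ref{grad}) and Cauchy--Schwarz,
\[
\nabla_j\cL_0=(A-\Pi)\mu_j+O\big(\cV_j^{1/2}(1+\cV^{1/4})+\cV_j\big).
\]
Therefore $\cV/2\le-\frac\pi2\Delta\cdot n\bar\mu=\sum_j\bar\mu\cdot\nabla_j\cL_0\lesssim1+\cV^{3/4}+\cV/\sqrt k$, and $\cV\lesssim1$. It follows that $\|\Delta\|\lesssim\min_j\|\mu_j\|\lesssim k^{-1/4}$. Now (\ref{virial}) gives $\|\mu_j\|^3\lesssim\|\Delta\|$. So $\eta:=\max_j\|\mu_j\|=o(1)$, and $\eta\ge\|\bar\mu\|\asymp k^{-1/2}$.

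The matrix $\Omega$ is positive semidefinite by the Schur product theorem, and $A_j-\Omega_{jj}=1+o(1)$. So $\frac\pi2\one\one^\top+\Omega+\operatorname{diag}(A_j-\Omega_{jj})$ is positive definite. By (\ref{grad}) it annihilates the columns of $M$ outside the teacher span, which must vanish. By (\ref{hess}) it is also the Hessian on each of those columns.

\textbf{The rows are close to each other.} For $\mu\in\mathbb R^k$ put $R=\sqrt{1+\|\mu\|^2}$ and $u=\mu/R$. Every row is a stationary point of the same function
\[
\Phi(\mu)=\frac\pi2\Delta\cdot\mu+U(\|\mu\|^2)+\sum_{i=1}^nR_iR\varphi(u_i\cdot u)-\sum_aR\varphi(u\cdot e_a),
\]
where $2U'(t)=A-\arcsin\frac t{1+t}+\chi(\frac t{1+t})$. On the ball of radius $\eta$, this function equals
\[
\frac\pi2\Delta\cdot\mu+\frac{A-1}2\|\mu\|^2+\frac{\mu^\top\Sigma\mu}{2R}-\frac1{24}\|\mu\|_4^4
\]
up to a term with gradient $O(\eta^5)$ and Hessian $O(\eta^4)$. So $\Sigma\mu_j=-\frac\pi2\Delta+O(\eta^3)$. Hence $\mu^\top\Sigma\mu=\bar\mu^\top\Sigma\bar\mu+O(\eta^4)$ on the convex hull of the rows.

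Let $h=\mu_i-\mu_j$. The integral of $\nabla^2\Phi[h]$ along the segment $\mu(t)$ from $\mu_j$ to $\mu_i$ is zero. Bounding the cross term $2(h^\top\Sigma\mu)(\mu\cdot h)$ by $0.01h^\top\Sigma h+O(\eta^4)\|h\|^2$, we get
\begin{equation}\label{mono}
0.98\,h^\top\Sigma h\le\|h\|^2\Big(\kappa+\frac12\int_0^1\|\mu(t)\|_\infty^2dt\Big),\qquad\kappa=\frac12\bar\mu^\top\Sigma\bar\mu-(A-1)+O(\eta^4).
\end{equation}
Choose the pair for which $\delta=\|h\|$ is largest. The terms $i$ and $j$ of $\Sigma$ give $h^\top\Sigma h\ge(\frac12-o(1))\delta^4$. Also $\int\|\mu(t)-\bar\mu\|^2dt\le\frac56\delta^2$. Since $0.49>\frac5{12}$, we obtain $\delta^2\lesssim\kappa_++\|\bar\mu\|_\infty^2$.

We use this bound twice. It first gives $\delta^2\lesssim1/k+\eta^4$. Since $\eta\le\delta+\|\bar\mu\|$, we get $\eta,\|\Delta\|\lesssim k^{-1/2}$. This yields the bounds on $\gamma$ and $\beta$, and $\|\bar\mu\|_\infty\lesssim1/k$. For every pair,
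\[
h^\top\Sigma h\gtrsim n(\bar\mu\cdot h)^2+\sum_l(y_l\cdot h)^2,
\]
so (\ref{mono}) gives $|\bar\mu\cdot y_j|\lesssim k^{-3/2}$. Hence $\bar\mu^\top\Sigma\bar\mu=k^2/n^3+O(k^{-2})$, and $\kappa=O(k^{-2})$ by (\ref{window}). The second use gives $\delta\lesssim1/k$. Then (\ref{mono}) gives $h^\top\Sigma h\lesssim k^{-4}$ for every pair. Each $y_j$ is an average of such differences, so (\ref{apriori}) follows. \qed

\subsection{Proof to Lemma \ref{normal}}
\textbf{Expansions.} Assume only (\ref{apriori}), which regular points satisfy. Let $f(u)=\arcsin u-u$ and $B_j=A_j-\Omega_{jj}-1/R_j$. Then
\begin{equation}\label{grad2}
\nabla_j\cL=\frac\pi2\Delta+B_j\mu_j+\sum_{i=1}^n\Omega_{ij}\mu_i-f(u_j).
\end{equation}
Put $t=\|\bar\mu\|^2$, $p_j=\bar\mu\cdot y_j$ and $\xi_j=\|y_j\|^2$. The letter $c$ stands for various bounded numbers that do not depend on the indices. We have $\|\mu_j\|^2=t+2p_j+\xi_j$ and $\mu_i\cdot\mu_j=t+p_j+(p_i+y_i\cdot y_j)$. As a vector in $i$, the bracket has sum zero and norm $O(k^{-2})$. Hence
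\[
\sum_i(\mu_i\cdot\mu_j)^2/R_i=(t+p_j)^2\sum_i1/R_i+O(k^{-4}).
\]
The terms of order four and higher in $\sum_iR_i\chi(c_{ij})$ and $\sum_a\chi(u_{ja})$ are independent of $j$ up to $O(k^{-4})$. In $B_j$, the terms $-1/R_j$, $-\Omega_{jj}$ and $\|u_j\|^2/(2R_j)$ have total derivative $\frac12-1+\frac12+O(1/k)$ in $\|\mu_j\|^2$. Taylor's formula now gives
\begin{equation}\label{BO}
\begin{split}
B_j&=B+c\,p_j+c\,\xi_j/k+O(k^{-4}),\\
\Omega_{ij}&=\Omega_0+q_i+q_j+c_1\,y_i\cdot y_j+E_{ij},\qquad q_j=(1+c/k)p_j+c\,\xi_j/k .
\end{split}
\end{equation}
Here $\Omega_0=t+O(k^{-2})$, $c_1=1+O(1/k)$ and $|E_{ij}|\lesssim k^{-2}(|y_i\cdot y_j|+\|p\|_\infty)+k^{-5}$. The number $B$ is within $O(k^{-3})$ of the value of $B_j$ at $\frac\gamma n\one\one^\top$.

Let $R=\sqrt{1+t}$, $u_0=\gamma/(nR)$, $c_0=t/R^2$ and $B'=f'(u_0)/R$. Then
\begin{equation}\label{crit}
\begin{split}
B'-B&=\frac1{R\sqrt{1-u_0^2}}+\arcsin c_0+(n-1)\chi(c_0)-\frac kR\chi(u_0)-A+O(k^{-3})\\
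&=1+\frac{nt^2}2-nt^3-\frac{3t^2}8+\frac1{2n^2}-A+O(k^{-3})\\
&=1+\frac{\gamma^4k^2}{2n^3}-\frac7{8k^2}-A+o(k^{-5/2}).
\end{split}
\end{equation}
In particular $B_j=O(k^{-2})$.

\textbf{The variables $\gamma,\alpha,\beta$.} Let $\bar\nabla$ be the average of the vectors (\ref{grad2}). We substitute (\ref{BO}) and use $\sum_jy_j=0$ and $p_j=\gamma k\alpha_j/n+\beta\cdot Z_j/n$. The row sums of $\Omega$ vary by $O(k^{-3/2})$. Both $\|Pf(u_j)\|$ and the variation of $\one\cdot f(u_j)$ in $j$ are $O(k^{-3})$. This gives
\begin{equation}\label{stiff}
\begin{split}
P\bar\nabla&=(\tfrac\pi2n+c)\beta+O(k^{-5/2}),\\
\one\cdot\bar\nabla&=\tfrac\pi2k(\gamma-1)+k^2/n^2+O(1/k)=\tfrac\pi2k(\gamma-\gamma_*)+O(1/k),\\
\one\cdot(\nabla_j\cL-\bar\nabla)&=c'k\alpha_j+c(\xi_j-\bar\xi)+O(k^{-3})\qquad\text{if }\|\beta\|\lesssim k^{-7/2}.
\end{split}
\end{equation}
Here $\bar\xi$ is the average of the $\xi_j$, and $c'=1+o(1)$ does not depend on $j$. The main terms of the last line come from $nq_j$. If the three left sides vanish, then $\beta,\gamma,\alpha$ obey the bounds in the definition of regularity, and
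\begin{equation}\label{affine}
p_j=c(\xi_j-\bar\xi)/k+O(k^{-4}).
\end{equation}

\textbf{The gradient in $Z$.} Assume from now on that $\beta,\gamma,\alpha$ obey those bounds. By (\ref{crit}) and (\ref{window}), $n^2(B'-B)=(\nu+o(1))k^{-1/2}$. So $n^2(B_j-B')=-\rho+O(1/k)$ for some $\rho$ of the stated size. Under (\ref{affine}) this improves to $-\rho+c_2\|Z_j\|^2+O(k^{-2})$. Further,
\begin{align*}
f(u_{ja})&=f_j+B'Z_{ja}/n+n^{-3}\big(c_3Z_{ja}^2/2+c_4Z_{ja}^3/6\big)+O(k^{-5}|Z_{ja}|+k^{-2}|\beta_a|),\\
f'(u_{ja})/R_j&=B'+n^{-2}\big(c_3Z_{ja}+c_4Z_{ja}^2/2\big)+O(k^{-4}),\\
P\Omega P&=c_1ZZ^\top/n^2+O_F(k^{-7/2}),
\end{align*}
where $f_j$ does not depend on $a$. By (\ref{apriori}), $\|Z_j\|\lesssim1$ and $\|Z\|\lesssim k^{1/4}$. Inserting these facts in (\ref{grad2}) gives (\ref{FO}) and the gradient formula in (a).

A matrix whose rows and columns have $\ell_1$ norms at most $a$ and $b$ has norm at most $\sqrt{ab}$. So $\|Z^{\circ2}\|+\|Z^{\circ3}\|\lesssim\|Z\|$. At a stationary point, (\ref{FO}) then gives $\|Z\|^3\lesssim\|Z\|+1$. Thus stationary points are regular.

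\textbf{The Hessian.} Let $M$ be regular. In (\ref{hess}) we use $\sum_a(V_{ja}-u_{ja}\dot R_j)^2=\|V_j\|^2-(2-\|u_j\|^2)\dot R_j^2$ and $\dot c_{jj}=(2+O(1/k))\dot R_j$. This gives
\begin{equation}\label{hess2}
\begin{split}
\nabla^2\cL[V]={}&\frac\pi2\|V^\top\one\|^2+\Big[\sum_jB_j\|V_j\|^2+\sum_{i,j}\Omega_{ij}V_i\cdot V_j-\sum_{j,a}\frac{f'(u_{ja})}{R_j}V_{ja}^2\Big]\\
&+\big(\tfrac12+O(1/k)\big)\|\dot c\|_F^2+O\big(\|\dot R\|^2/k+k^{-5/2}\|\dot R\|\|V\|_F\big).
\end{split}
\end{equation}
Write $V_1=V-V_0=\tilde\alpha\one^\top/\sqrt k+\one\tilde\beta^\top/\sqrt n$ with $P\tilde\alpha=\tilde\alpha$. Then $\|\dot R\|\lesssim\|V_0\|_F/k+\|V_1\|_F/\sqrt k$. The numbers $R_j$ and $c_{ij}$ are constant up to $O(k^{-2})$, so
\[
\dot c=R^{-2}(MV^\top+VM^\top)-\frac{c_0}R(\dot R\one^\top+\one\dot R^\top)+O_F\big(k^{-5/2}\|V_0\|_F+k^{-2}\|V_1\|_F\big).
\]
Up to the same error, $P\dot cP=(ZV_0^\top+V_0Z^\top)/(nR^2)$.

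If $V=V_0$, the rest of $\dot c$ is orthogonal to $P\dot cP$ and has norm $O(\|\dot R\|/\sqrt k+k^{-5/2}\|V\|_F)$. In this case $\|\dot R\|\lesssim\|VZ^\top\|_F/k+k^{-7/2}\|V\|_F$. Inserting the expansions in (\ref{hess2}) proves (\ref{SO}).

For general $V$, the first term of (\ref{hess2}) is $\frac\pi2n\|\tilde\beta\|^2$. The bracket is $\Omega_0\|V^\top\one\|^2\ge0$ plus a quadratic form of norm $O(k^{-2})$. Finally $\|\dot c\|_F^2\ge\|P\dot cP\|_F^2+2\|P\dot c\one\|^2/n$, and
\[
P\dot c\one/\sqrt n=(1+o(1))\tilde\alpha+O(k^{-3/2}\|V_0\|_F+\|V_1\|_F/k).
\]
Together these give the lower bound in (a). \qed

\subsection{Proof to Lemma \ref{dichotomy}}
The row and column sums of $\psi(Z)$ are bounded. So (\ref{FO}) shows that every row and column of $ZZ^\top Z-\psi(Z)$ has norm $o(1)$. All relations in this proof hold up to $o(1)$.

Let $g(z)=z/2+z^2/6$, and let $r$ be row $j$ of $Z$, with $t=\|r\|^2$. Then
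\begin{equation}\label{row}
t^2\le\|Zr\|^2=\sum_br_b^2g(r_b).
\end{equation}
The same holds for columns. This gives $t\le g(\sqrt t)$, so all entries lie in $[-\zeta,\zeta]$, where $g$ is increasing.

Suppose $m=Z_{ja}\ge\epsilon>0$ is the largest entry of its row and of its column. By (\ref{row}), $t\le g(m)$. Let $p=t-m^2$, and let $p'$ be the squared norm of the rest of column $a$. The matrix $H=Z^\top Z-rr^\top+tI-\operatorname{diag}g(r)$ satisfies $Hr=0$ and $H_{aa}=p'+t-g(m)$.

Take $w=e_a-mr/t$, which is orthogonal to $r$. Centering $e_jw^\top$ on both sides changes it by $O_F(k^{-1/2})$. Hence, using (\ref{row}) and $w_a=p/t$,
\begin{align*}
0\le\cH_Z(e_jw^\top)&=H_{aa}-\sum_b\big(g(r_b)+r_b^2/6\big)w_b^2\\
&\le H_{aa}-g(m)\Big(1-\frac{2m^2}t\Big)-m^2-\frac{m^2p^2}{6t^2}\\
&=p'+p-\frac{2g(m)}tp-\frac{m^2p^2}{6t^2}\le p'-p-\frac{m^2p^2}{6t^2}.
\end{align*}
Adding the transposed inequality gives $p=p'=0$. Then $m^3=\psi(m)$, so $m=\zeta$.

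Now start from any entry that is at least $\epsilon$, and move to a larger entry in the same row or column for as long as possible. The last entry is the only one of size at least $\epsilon$ in its row and column. So no move was made, and the starting entry is itself of the form just found. Since $\epsilon$ is arbitrary, all other entries are at most $o(1)$. By (\ref{row}), the remaining rows and columns have norm $o(1)$. \qed

\subsection{Proof to Lemma \ref{swap}}
(a) Let $I_S=\sum_{a\in S}e_ae_a^\top$. The rows and columns of $\psi(Z)-\zeta^3I_S$ have $\ell_1$ norm $o(1)$. So, in operator norm,
\[
ZZ^\top Z=\zeta^3PI_SP+o(1)=\zeta^3\big(P_S+\sqrt{\theta\theta'}\,\omega\omega'^\top\big)+o(1).
\]
Taking cube roots of singular values is uniformly continuous on bounded sets in operator norm, by polynomial approximation. As $\theta'-\theta=o(1)$, (a) follows.

(b) Let $\tilde Z$ be the exchanged matrix and $U=Z-\tilde Z$. Both matrices annihilate the right side of (\ref{FO}) up to its error term, with the same scalars. Both are within $o(1)$ in Frobenius norm of a block matrix $Z_0=\zeta I_2\oplus Z''$. Pairing the difference of the two equations with $U$ gives
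\[
\cH_{Z_0}(U)\le o(1)\|U\|_F^2+O(k^{-5/4})\|U\|_F .
\]
Split $U=U_0+U_1$ into its $2\times2$ block and its two off-diagonal blocks. There is no cross term in $\cH_{Z_0}$. Since $3\zeta^2-\psi'(\zeta)=0.3<\zeta^2$, we have $\cH_{Z_0}(U_0)\ge(0.3-\rho)\|U_0\|_F^2$. The trace term of $\cH$ is bounded in modulus by each of the two terms before it. Thus
\[
\cH_{Z_0}(U_1)+\rho\|U_1\|_F^2\ge\tfrac12\|Z_0^\top U_1\|_F^2+\tfrac12\|U_1Z_0^\top\|_F^2\ge\tfrac12\zeta^2\|U_1\|_F^2 .
\]
So $\|U\|_F\lesssim k^{-5/4}$. Finally,
\[
\|(P-P_S)ZP_S\|_F^2=\frac1{|S|}\sum_{a<b\text{ in }S}\|(P-P_S)Z(e_a-e_b)\|^2\lesssim k^{-3/2},
\]
and likewise for the transpose. Every term of the error in (\ref{WWW}) contains two such factors. \qed

\subsection{Proof to Lemma \ref{nodefect}}
Suppose $C\neq\emptyset$, and put $k'=|C'|$. Let $T=o(1)$ be the maximum of $\rho$ and of the squared norms of the unmatched rows and columns. Note that $T\ge\rho\asymp k^{-1/2}$. There are two cases.
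\begin{itemize}
\item \emph{Case I:} $k'=o(\sqrt k)$. Let $\varpi,\varpi'$ be the uniform probability vectors on all rows and on all columns, and let $\ell=1/k$.
\item \emph{Case II:} $k'\gtrsim\sqrt k$, so that $|C|/k'\to1$. Let $\varpi,\varpi'$ be uniform on $C$ and on $C'$, and let $\ell=1/k'$.
\end{itemize}
In both cases $\ell\lesssim\rho$. For $j\in C$ define
\[
r_j=Z^\top(e_j-\varpi),\quad t_j=\|r_j\|^2,\quad Q_j=\|Zr_j\|^2\ge t_j^2,\quad N_j=\sum_{b\in C'}(r_{jb})_-^3,\quad s_j=\sum_{b\in S}r_{jb}^2 .
\]
For $a\in C'$ define $r'_a=Z(e_a-\varpi')$ and $t'_a,Q'_a,N'_a,s'_a$ in the same way. Every statement about rows below also holds for columns.

Let $z_0=\varpi^\top Z\varpi'$ and $\tilde\rho=\rho+z_0$. Let $Y=(Z_{ja}-z_0)_{j\in C,a\in C'}$. On this block we can write $r_{jb}=Y_{jb}-\delta'_b$ and $r'_{aj}=Y_{ja}-\delta_j$. In Case I, $z_0,\delta,\delta'$ vanish. In both cases, Lemma \ref{swap}(a) and Cauchy--Schwarz give
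\[
\|Y\|=o(1),\quad|z_0|\lesssim\ell,\quad z_0=o(\rho),\quad\|\delta\|=o(\sqrt\ell),\quad\|\delta\|_\infty\lesssim\sqrt{T\ell}.
\]
Testing the Hessian on $(e_j-\varpi)(e_a-\varpi')^\top$ gives
\begin{equation}\label{plain}
Z_{ja}+\rho\le2t_j+t'_a+o(\ell).
\end{equation}
So the positive parts of $Y_{jb}$ and $r_{jb}$ are $O(T)$ for $b\in C'$.

\medskip\noindent\textbf{Step 1: The matched columns.} Let $\eta=o(1)$ be the largest modulus of an off-diagonal entry in a matched row or column. We claim that
\begin{equation}\label{Spart}
\|s\|_\infty=o(T),\qquad\eta\|s\|_\infty=o(T^2),\qquad\eta\|s\|=o\big(T(\sqrt\ell+T)\big).
\end{equation}
Assume $S\ne\emptyset$ and put $\xi_j=r_j\cdot\omega'$. By Lemma \ref{swap}, $\|\xi\|=o(1)$ and $s_j\le\theta'\xi_j^2+\epsilon_j$ with $\sum_j\epsilon_j\lesssim k^{-3/2}$. Also $|\xi_j|\lesssim\sqrt T$.

Suppose $\theta\to0$. By Lemma \ref{swap}(b), each unmatched row or column is constant on $S$ up to $O(k^{-5/4})$ per entry. The off-diagonal entries on $S\times S$ are also equal up to $O(k^{-5/4})$, so they are $O(1/k)$ because $\|Z\|\lesssim1$. Thus $\eta\lesssim\sqrt{T/k}$, and (\ref{Spart}) follows.

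Suppose instead that $\theta\gtrsim1$, so that $\lambda\gtrsim1$. Pair (\ref{FO}) with $\xi\omega'^\top+\omega\xi'^\top$. We have $W\omega'=\lambda\omega+\xi$ and $W^\top\omega=\lambda\omega'+\xi'$. Hence
\[
\xi^\top WW^\top W\omega'=\lambda^2\|\xi\|^2+\lambda\,\xi^\top Y\xi'+\|W^\top\xi\|^2 .
\]
In $\xi^\top\psi(Z)\omega'$, the columns in $C'$ contribute $O(T\|\xi\|)$. Since $\xi$ has sum zero, the columns in $S$ contribute $O(\eta\|\xi\|(\|\xi\|+k^{-3/4}))$. With (\ref{WWW}) this gives $\|\xi\|+\|\xi'\|\lesssim T$. So $\sum_js_j\lesssim T^2$, and (\ref{Spart}) follows again.

\medskip\noindent\textbf{Step 2: The row identity.} Pairing (\ref{FO}) with $(e_j-\varpi)r_j^\top$ gives
\begin{equation}\label{Q}
Q_j=\tilde\rho\,t_j+\frac12\sum_{b\in C'}r_{jb}^2\big(Y_{jb}+\delta'_b+O(r_{jb}^2)\big)+E_j+o(T\ell),
\end{equation}
where the error vector satisfies
\begin{equation}\label{E}
\begin{aligned}
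&\text{Case I:}&&\|E\|_\infty=o(T^2);\\
&\text{Case II:}&&\|E\|=o\big(T(\sqrt\ell+T)\big),\qquad\|E\|_\infty\lesssim T\sqrt{T\ell}+o(T^2).
\end{aligned}
\end{equation}
We verify this. The error term of (\ref{FO}) contributes $O(k^{-5/4}\sqrt T)$ to $\|E\|$.

In Case I, $E_j$ also contains $O(\eta s_j)$ and $-\frac1n\sum_br_{jb}\sum_i\psi(Z_{ib})$. The column sums of $\psi(Z)$ are bounded, and on $S$ they agree up to $O(k^{-5/4})$. Since $r_j$ has sum zero, this last term is $O(\sqrt{k'T}/k)=o(T^2)$.

In Case II, let $\bar z=Z^\top\varpi$. For $b\in C'$ we have $\bar z_b=z_0+\delta'_b$ and
\[
\psi(Z_{jb})-\psi(\bar z_b)=r_{jb}\big(\bar z_b+r_{jb}/2+O(\bar z_b^2+r_{jb}^2)\big),
\]
which produces the main terms. The differences $\sum_i\varpi_i\psi(Z_{ib})-\psi(\bar z_b)$ are $O(T\ell)$. They enter $E$ through the matrix $(r_{jb})_{C\times C'}$, whose norm is at most $\|Y\|=o(1)$. The columns in $S$ contribute $O(\eta(s_j+\sum_i\varpi_is_i))$, which is covered by (\ref{Spart}).

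Since $Q_j\ge0$, (\ref{plain}) and (\ref{Q}) give
\begin{equation}\label{cubes}
Q_j+\sum_{b\in C'}|r_{jb}|^3\lesssim T^2\qquad\text{for all }j\in C .
\end{equation}
We have omitted the scalars $c_1,\dots,c_4$. They add $O((Q_j+\sum_{b\in C'}|r_{jb}|^3)/k)+o(T\ell)$ to (\ref{Q}). This does not affect (\ref{cubes}), and so it is $o(T\ell)$.

\medskip\noindent\textbf{Step 3: The rank-two test.} Fix $(j,a)\in C\times C'$ and drop these two indices from $r_j,r'_a,t_j,t'_a$, and so on. Let $K=\rho+Z_{ja}=\tilde\rho+Y_{ja}$. Suppose that $K\asymp T$, and that a number $\Gamma$, equal to $T^2$ in Case I, satisfies
\begin{equation}\label{hyp}
T\ell+Y_{ja}^2+N+N'\lesssim\Gamma,\qquad\sum_{b\in C'}(r_b)_+^4+\sum_{i\in C}(r'_i)_+^4\lesssim T\Gamma,\qquad\eta(s+s')=o(\Gamma).
\end{equation}
Put $u=e_j-\varpi$ and $w=e_a-\varpi'$, and test the Hessian on
\[
V=uw^\top-r'r^\top/K .
\]
We have $\|V\|_F\lesssim1$. By (\ref{Spart}) and (\ref{cubes}), the right side of (\ref{SO}) is $o(1/k)=o(\Gamma/T)$.

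Let $b_1=u^\top Zw$ and $b_3=u^\top ZZ^\top Zw/K$. The first four terms of $\cH_Z(V)$ add up to
\[
t+t'-\rho-\frac{2tt'}K+\frac{Qt'+Q't-\rho tt'}{K^2}+O(b_1^2+b_3^2+T\ell).
\]
Here $|b_1|\lesssim|Y_{ja}|+\sqrt{T\ell}$. The number $u^\top\psi(Z)w$ is $O(T^2)$ in Case I and $O(Z_{ja}^2+T\ell)$ in Case II. So pairing (\ref{FO}) with $uw^\top$ gives $b_3^2\lesssim\Gamma$. The error above is therefore $O(\Gamma)=o(\Gamma/T)$.

In $\sum\psi'(Z)V^{\circ2}$, the square of $uw^\top$ contributes at least $Z_{ja}-o(\ell)$, and the cross term is $O(\Gamma)+o(\ell)$. For the last part we claim that
\begin{equation}\label{three}
\sum_{i,b}\psi'(Z_{ib})\,r_i'^2r_b^2\ge z_0tt'-o(T\Gamma).
\end{equation}
Use $\psi'(z)\ge z$. The terms with $i\in S$ or $b\in S$ total at least $-O(\eta T(s+s'))$. It remains to bound $\sum Y_{ib}r_i'^2r_b^2$.

Let $\Lambda\to\infty$ slowly, and call a coordinate of $r$ or $r'$ \emph{deep} if it is below $-\Lambda T$. The deep coordinates of $r'$ have squared norm at most $N'/(\Lambda T)$. By H\"older's inequality and (\ref{cubes}), $\sum_b|Y_{ib}|r_b^2\lesssim T^2$ for every $i$. So they contribute $O(T\Gamma/\Lambda)$, and so do the deep coordinates of $r$. The fourth powers of the other coordinates sum to $O(\Lambda T\Gamma)$, so these contribute $O(\|Y\|\Lambda T\Gamma)$. This proves (\ref{three}).

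Now suppose in addition that, for some $h,h',\varsigma,\varsigma'$ with $h+h'=Y_{ja}$,
\begin{equation}\label{hyp2}
Q\le(\tilde\rho+h)t-\varsigma+o(\Gamma),\qquad Q'\le(\tilde\rho+h')t'-\varsigma'+o(\Gamma).
\end{equation}
Then $\nabla^2\cL[V]\ge0$, multiplied by $n^2K$, becomes
\begin{equation}\label{key}
(K-t)(K-t')+\frac{t'\varsigma+t\varsigma'}K\le o(\Gamma).
\end{equation}

\medskip\noindent\textbf{Step 4: Case II is impossible.} The errors $E_j$ are small only on average, so we select the entry with a penalty. Put
\[
\phi_j=\Lambda\big(|\delta_j|+(|E_j|+\eta s_j)/T\big),
\]
and define $\phi'_a$ likewise. Let $\Lambda\to\infty$ so slowly that $\|\phi\|,\|\phi'\|=o(\sqrt\ell+T)$. Let $(j,a)$ attain $m=\max(Y_{ja}-\phi_j-\phi'_a)$, and set
\[
\Gamma=m^2+T(\phi_j+\phi'_a)+N+N'+T\ell .
\]
If $T\asymp\rho$, then $T\lesssim\sqrt\ell$. Since $Y$ has mean zero, averaging over all entries gives $m\ge-o(\ell)$.

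If $T/\rho\to\infty$, then $T/\ell\to\infty$, and by (\ref{E}) we may also require $\|\phi\|_\infty,\|\phi'\|_\infty=o(T)$. Applying $t^2\le Q$ and (\ref{Q}) to a row or column of squared norm $T$ then gives $m\gtrsim T$.

In both situations, (\ref{plain}) shows that $K\asymp T$ and $\phi_j+\phi'_a\lesssim T$. Moreover $T^3\lesssim\Gamma\lesssim T^2$, so $\|\phi'\|^2=o(\Gamma/T)$.

For $b\in C'$, both $r_b$ and $Y_{jb}+\delta'_b$ are at most $m+\phi_j+2\phi'_b$. Also $(r_b)_+\lesssim T$. Hence
\[
\sum_{b\in C'}(r_b)_+^4\lesssim(m^2+\phi_j^2)T+T^2\|\phi'\|^2\lesssim T\Gamma,
\]
and (\ref{hyp}) holds. In (\ref{Q}) we use the upper bound just stated where $r_b\ge0$, and the identity $Y_{jb}+\delta'_b=r_b+2\delta'_b$ where $r_b<0$. The resulting errors are
\[
\sum_b(r_b)_+^2\phi'_b\lesssim\sqrt{T\Gamma}\,\|\phi'\|,\qquad\sum_b(r_b)_-^2|\delta'_b|\le N^{2/3}\|\delta'\|_3,\qquad\sum_br_b^4,\qquad|E_j|\le T\phi_j/\Lambda .
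\]
All four are $o(\Gamma)$, because $\|\delta'\|_3^3=o(T\ell)$. So (\ref{hyp2}) holds with
\[
h=\tfrac m2+\phi_j,\quad h'=\tfrac m2+\phi'_a,\quad\varsigma=\tfrac12(\phi_jt+N),\quad\varsigma'=\tfrac12(\phi'_at'+N').
\]
Assume $t\ge t'$; the other case is symmetric. By (\ref{key}), $t\ge K/3$. From $t^2\le Q$ and (\ref{hyp2}),
\[
K-t\ge h'+\varsigma/t-o(\Gamma/T).
\]
If $t'\ge K/3$, the transposed inequality holds as well. The first term of (\ref{key}) is then at least $m^2/4-o(\Gamma)$, and the second is at least a constant times $T(\phi_j+\phi'_a)+N+N'$. If $t'<K/3$, the first term is at least a constant times $T(m_++\phi_j+\phi'_a)+N-o(\Gamma)$, and the second is at least $N'/6$. Either way,
\[
m^2+T(\phi_j+\phi'_a)+N+N'=o(\Gamma),
\]
so this sum is $o(T\ell)$. But then
\[
t\lesssim s+k'(m^2+\phi_j^2)+\|\phi'\|^2+N^{2/3}k'^{1/3}=o(T),
\]
which contradicts $t\ge K/3$.

\medskip\noindent\textbf{Step 5: Case I is impossible.} Let $m=Z_{ja}$ be the largest entry on $C\times C'$. By (\ref{Q}), every unmatched row and column satisfies
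\[
t^2\le Q\le(\rho+m_+/2)t+o(T^2).
\]
If $m\gtrsim T$, then Step 3 applies with $h=h'=m/2$ and $\varsigma=\varsigma'=0$. Both $K-t$ and $K-t'$ are at least $m/2-o(T)$, which contradicts (\ref{key}).

So $m_+=o(T)$, and hence $T\lesssim\rho$. By (\ref{cubes}) and (\ref{Spart}), all $t_j$ and $t'_a$ are $O(\rho^{4/3}k'^{1/3})+o(\rho)=o(\rho)$. By (\ref{plain}), every entry on $C\times C'$ is negative.

The matrix $W$ has zero row and column sums and is constant along $S$ in each index. So $W_{ib}$ has sign $-\epsilon_i\epsilon_b$, where $\epsilon=-1$ on $S$ and $\epsilon=1$ elsewhere. It follows that $(WW^\top W)_{ja}<0$ for $(j,a)\in C\times C'$. On the other hand, entry $(j,a)$ of (\ref{FO}), together with (\ref{WWW}), gives
\[
c_1(WW^\top W)_{ja}=\rho Z_{ja}+\big(\tfrac12+o(1)\big)Z_{ja}^2+\frac{\zeta^3+o(1)}k\ge\frac{\nu_*^2-\nu^2-o(1)}{2k}>0 .
\]
This contradiction completes the proof. \qed

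\subsection{Proof to Lemma \ref{ends}}
(a) Let $S$ be $\{1,\dots,n\}$ or $\{1,\dots,n-1\}$. Let $Z=\zeta'P_S+\lambda\omega\omega'^\top$ with $\zeta'=\zeta+o(1)$ and $\lambda=o(1)$; in the first case $\omega=0$. For $V=PVP$ put $X=P_SVP_S$. The first three terms of $\cH_Z(V)$ equal $\|Z^\top V\|_F^2+\frac12\|ZV^\top+VZ^\top\|_F^2$. This is at least
\[
\zeta'^2\|P_SV\|_F^2+2\zeta'^2\sum_{a\in S}X_{aa}^2+\|\zeta'P_SV^\top\omega+\lambda P_SV\omega'\|^2 .
\]
On $S\times S$, the matrix $V-X$ is a sum of a row-constant and a column-constant matrix. So $\sum_{a\in S}(V-X)_{aa}^2\lesssim\|V\|_F^2/k$. Suppose that the off-diagonal entries of $Z$ outside $C\times C'$ are $O(1/k)$. Since $3\zeta^2>\psi'(\zeta)$, there is a constant $c>0$ with
\begin{equation}\label{pos}
\cH_Z(V)\ge c\big(\|P_SV\|_F^2+\|P_SV^\top\omega\|^2\big)-(\rho+O(1/k))\|V\|_F^2-\sum_{C\times C'}\psi'(Z_{ja})V_{ja}^2 .
\end{equation}
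If $S=\{1,\dots,n\}$, then $P_SV=V$, so $\cH_Z(V)\gtrsim\|V\|_F^2$. This persists when $Z$ is changed by $o(1)$ in operator norm. Lemma \ref{normal}(a) now proves (a).

(b) On the line $\frac\gamma n\one\one^\top$, (\ref{stiff}) gives a point with vanishing derivative and $\gamma=\gamma_*+O(k^{-2})$. It is stationary by symmetry. There $\cH_Z(V)=-\rho\|V\|_F^2$, so it is a strict local minimum by Lemma \ref{normal}(a). We show below that it is spurious.

(c) Let $S=\{1,\dots,n-1\}$ and $k'=k-n+1$. Consider the matrices invariant under simultaneous permutations of the rows and columns in $S$, and under permutations of the columns in $C'$. They form a five-dimensional space. Its coordinates are $\gamma$, one coordinate each for $\alpha$ and $\beta$, and the numbers $\zeta',\lambda$ in $Z=\zeta'P_S+\lambda\omega\omega'^\top$. Write $y/\sqrt k$ for the common entry of $Z$ on $C\times C'$, so that $\lambda=(1+o(1))y\sqrt{k'/k}$.

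Let $y_0=-\nu-\sqrt{\nu^2-\nu_*^2}$. For a small constant $\epsilon$, minimize $\cL$ over the box
\[
\|\beta\|\le k^{-2},\quad|\gamma-\gamma_*|\le k^{-3/2},\quad|\alpha_n|\le k^{-5/2},\quad|\zeta'-\zeta|\le\epsilon,\quad|y-y_0|\le\epsilon .
\]
The bounds (\ref{apriori}) hold on this box. By (\ref{stiff}), applied in the order $\beta,\gamma,\alpha$, the derivative points outward on the first three pairs of faces. So these three derivatives vanish at the minimizer. It is therefore regular and satisfies (\ref{FO}).

The derivative in $\zeta'$ is a positive multiple of $\zeta'^3-\psi(\zeta')+o(1)$. So $\zeta'$ is interior and equals $\zeta+o(1)$. Since $k'=o(\sqrt k)$, the derivative in $\lambda$ is a positive multiple of
\[
-\big(y^2/2+\nu y+\zeta^3\big)+o(1).
\]
This changes sign from negative to positive at $y_0$. So $y$ is interior and equals $y_0+o(1)$. By symmetry the minimizer is a stationary point of $\cL$.

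The off-diagonal entries of $Z$ outside $C\times C'$ are $O(1/k)$, so (\ref{pos}) applies. Put $V'=(P-P_S)V(P-P_S)$. Then
\[
\|V\|_F^2=\|P_SV\|_F^2+\|P_SV^\top\omega\|^2+\|V'\|_F^2,\qquad\sum_{C\times C'}V_{ja}^2=(1-o(1))\|V'\|_F^2 .
\]
As $-y_0>\nu$, (\ref{pos}) gives $\cH_Z(V)\gtrsim k^{-1/2}\|V\|_F^2$. By Lemma \ref{normal}(a), the point is a strict local minimum.

It remains to show that the minima in (b) and (c) are not global. In both, row $n$ and column $n$ of $Z$ have norm $o(1)$. Replace $Z$ by $Z+t(Pe_n)(Pe_n)^\top$ for $0\le t\le\zeta$, keeping $\gamma,\alpha,\beta$ fixed. These points are regular. By Lemma \ref{normal}(a), the total change in $n^4\cL$ is
\[
\int_0^\zeta\big(t^3-\psi(t)\big)\,dt+o(1)=-\frac9{1000}+o(1)<0 .
\]
So both minima are spurious. \qed

\end{document}
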